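# A sharp dimension threshold for kernel-smoothed estimation of treatment regimes with binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Zhan and Zhang estimate a linear treatment regime from censored data with an instrumental variable by maximizing a kernel-smoothed Kaplan–Meier-type estimator. Their bandwidth is of order $n^{-1/3}$ times the standard deviation of the linear score. We determine how many binary covariates this smoothing can bear. Suppose that the optimal regime is linear, positivity holds, and the nuisance functions are known or estimated uniformly at rate $\sqrt{p/n}$. With $p\le(2/3-\varepsilon)\log n/\log\log n$ binary covariates, the regret is $O_p(\sqrt{p/n})$ for every covariate law. With $(2/3+\varepsilon)\log n/\log\log n\le p\le n^{1/3}$, we construct dependent binary covariates for which the misclassification rate tends to $1/2$, although the unsmoothed method is consistent. The example rests on a strengthening of the theorems of Håstad and of Alon and Vũ. Under a suitable law on $\{0,1\}^p$, integer weights of size $p^{(1/2-o(1))p}$ are needed even to predict a certain halfspace with a fixed advantage over a coin toss.

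## 1 Introduction

Value search estimates a treatment regime by maximizing an estimate of its value. For linear regimes the estimate is a step function of the coefficients, so it is common to smooth it, following Horowitz (1992). Jiang et al. (2017) did this for survival probabilities. Xia et al. (2022) allowed unmeasured confounding, using the instrumental variable (IV) assumptions of Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021). Their third theorem states that, in fixed dimension and under further regularity conditions, smoothing changes the estimated value by $o_p(n^{-1/2})$, uniformly over regimes.

Our question comes from their cancer screening analysis, in which four of the five covariates are binary. With such covariates a decision boundary can pass through an atom, and uniform closeness cannot be expected. One may still hope that the smoothed criterion selects a good regime. The bandwidth of Xia et al. encourages this hope, because it shrinks automatically in directions where the covariates vary little. We ask for which numbers $p$ of binary covariates the hope is justified.

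The question is tied to the size of the integer weights of a halfspace on $\{0,1\}^p$. Weights of size $p^{(1/2+o(1))p}$ always suffice (Muroga et al., 1961). Håstad (1994), and Alon and Vũ (1997) for all $p$, showed that this size can be necessary for *exact* representation. Regret, however, is an average, and approximation can be far cheaper than representation. Under the uniform law, weights $O(\sqrt p)$ suffice for any fixed error (Servedio, 2007; De et al., 2014). The exact lower bounds therefore do not show that smoothing is inconsistent. We know of no earlier lower bound beyond $2^{O(p)}$, under any law, that tolerates a constant error.

This article makes three contributions. First, we construct a halfspace and a law for which weights $p^{(1/2-\varepsilon)p}$ are necessary even at error $1/2-o(1)$. Neither constant $1/2$ can be increased. Second, for bandwidths of order $n^{-\alpha}$, a linear optimal regime and accurate nuisance estimates, we locate a sharp transition at $p=2\alpha\log n/\log\log n$. Below it, the smoothed method keeps the regret bound $\sqrt{p/n}$ familiar from unsmoothed value search (Kitagawa and Tetenov, 2018). Above it, and up to $p=n^{1/3}$, the method can lose the whole benefit of personalization. Third, just above the transition, we show that every polynomial regret rate can fail even for independent fair covariates.

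Section 2 describes the estimators, and Section 3 states the statistical results. Section 4 presents the halfspace behind them. Section 5 discusses their scope. The proofs are in Appendices A–C.

## 2 Methodology

Let $L\in\{0,1\}^p$ be the covariates, $Z$ a binary IV, $A$ a binary treatment and $U$ an unmeasured confounder. The survival time $T=T^*(A)$ is censored by $C$. The counterfactual times and $C$ have continuous laws. We observe $n$ independent copies of $(L,Z,A,\min(T,C),I\{T\le C\})$. The dimension and the law may depend on $n$, and the horizon $t$ is fixed.

Write $f(z\mid L)=P(Z=z\mid L)$, $\pi(a\mid\cdot)=P(A=a\mid\cdot)$ and $\delta(L)=\pi(1\mid1,L)-\pi(1\mid0,L)$. We adopt the assumptions of Xia et al. (2022).

- **A1:** $T^*(a)\perp C\mid Z,L,A$.
- **A2:** $T^*(z,a)\perp(Z,A)\mid L,U$.
- **A3:** $\delta(L)\ne0$.
- **A4:** $T^*(z,a)=T^*(a)$.
- **A5:** $Z\perp U\mid L$.
- **A6:** $0<f(1\mid L)<1$.
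- **A7:** $\pi(1\mid1,L,U)-\pi(1\mid0,L,U)=\delta(L)$.

Put $S_a(s\mid L)=P\{T^*(a)>s\mid L\}$ and $\tau(L)=S_1(t\mid L)-S_0(t\mid L)$. A possibly randomized regime $d:\{0,1\}^p\to[0,1]$ has survival function
$$S^*(s;d)=E\big[d(L)S_1(s\mid L)+\{1-d(L)\}S_0(s\mid L)\big].$$
The class $\mathcal D$ consists of the linear regimes $d_\eta(L)=I\{\tilde L^T\eta\ge0\}$, where $\tilde L=(1,L^T)^T$ and $\eta=(\eta_0,\dots,\eta_p)\neq0$. Define
$$S^{opt}=\max_{d\in\mathcal D}S^*(t;d),\qquad \operatorname{Reg}(\eta)=S^{opt}-S^*(t;d_\eta).$$

### 2.1 Estimators of the counterfactual survival function

Let $N$ and $Y$ be the observed counting and at-risk processes, and let $M_C$ be the censoring martingale. Let $S_T,S_C$ be the survival functions of $T,C$ given $(Z,L,A=a)$, and let $\Lambda_T=-\log S_T$. The inverse weighted estimator, IWKME-IV, uses
$$\omega_a=\frac{(2Z-1)(2a-1)I\{A=a\}}{\delta(L)f(Z\mid L)},\qquad F_a(s)=\omega_a\int_0^s\frac{dN}{S_C},\qquad R_a(s)=\frac{\omega_aY(s)}{S_C(s)}.$$

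The doubly robust estimator, DRKME-IV, adds $\Gamma_a[F_T]+\omega_a\int_0^s\mathcal J\,dF_T$ to $F_a$, and adds $\Gamma_a[S_T]+\omega_aS_T\mathcal J$ to $R_a$. Here
$$F_T(s)=\int_0^sS_T\,d\Lambda_T,\qquad \mathcal J(s)=\int_{[0,s)}\frac{dM_C(r)}{S_T(r)S_C(r^+)},$$
$$\Gamma_a[g]=\gamma-\frac{2Z-1}{\delta(L)f(Z\mid L)}\big[g_0+\{A-\pi(1\mid0,L)\}\gamma\big],$$
with $g_z=(2a-1)\pi(a\mid z,L)g(s\mid z,L,a)$ and $\gamma=(g_1-g_0)/\delta(L)$.

For either choice, insert fitted nuisance functions. Let $\widehat F(s;d)$ be the sample mean of $d(L)F_1(s)+\{1-d(L)\}F_0(s)$, and define $\widehat R(s;d)$ in the same way. The estimator is the product integral
$$\widehat S(t;d)=\prod_{s\le t}\Big\{1-\frac{d\widehat F(s;d)}{\widehat R(s;d)}\Big\},$$
set to zero when undefined.

### 2.2 The kernel smoother

The smoothed regime is
$$\tilde d_\eta(L)=\Phi(\tilde L^T\eta/h),\qquad h=b_n\operatorname{sd}(\tilde L^T\eta),$$
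where $\Phi$ is the standard normal distribution function and $\operatorname{sd}$ is the sample standard deviation. We put $\tilde d_\eta=d_\eta$ when $h=0$. Xia et al. take $b_n=4^{1/3}n^{-1/3}$. Both $d_\eta$ and $\tilde d_\eta$ are unchanged by positive scaling of $\eta$.

Let $\widehat\eta$ maximize $\widehat S(t;\tilde d_\eta)$ to within $1/n$. The method returns the deterministic regime $d_{\widehat\eta}$.

Smoothing amounts to adding a normal variable to the intercept, so $\tilde d_\eta$ lies in the convex hull of $\mathcal D$. Our results use the estimator only through
$$\Delta_n=\sup_{d\in\operatorname{conv}\mathcal D}|\widehat S(t;d)-S^*(t;d)|.$$
For comparison, a maximizer of the unsmoothed criterion has regret at most $2\Delta_n$.

## 3 Asymptotic properties

We use two conditions.

**C1:** For fixed $c_1>0$ and $t'>t$, the true and fitted values of $|\delta|$, $f$, $S_T(t'\mid\cdot)$ and $S_C(t'\mid\cdot)$ are at least $c_1$. The fitted $f,\pi$ are probabilities, and the fitted $S_T,S_C$ are survival functions.

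**C2:** Some $d^\circ\in\mathcal D$ satisfies $\{2d^\circ(L)-1\}\tau(L)\ge0$ almost surely.

Condition C1 is positivity. Condition C2 says that a linear regime is optimal among all regimes. Let $\rho_n$ be the largest uniform error, for times up to $t'$, of the fitted nuisance functions that the estimator uses. The following bound is routine.

**Proposition 1.** *Under A1–A7 and C1, both estimators satisfy $\Delta_n=O_p(\sqrt{p/n}+\rho_n)$, provided $p/n\to0$ and $\rho_n=o_p(1)$.*

A sufficiently small bandwidth is harmless for every law of binary covariates.

**Theorem 1.** *Let $n\ge2$ and $e_n=\Phi\{-b_n^{-1}(p+1)^{-(p+3)/2}\}$. Then*
$$\Big|\sup_\eta\widehat S(t;\tilde d_\eta)-S^{opt}\Big|\le\Delta_n+e_n.$$
*Under C2, also $\operatorname{Reg}(\widehat\eta)\le4\Delta_n+2e_n+2/n$.*

Theorem 1 asks for a bandwidth of about $p^{-p/2}$. Its proof reproduces the optimal regime at every covariate value, however rare, so the requirement may look wasteful. The main result shows that the exponent cannot be improved, even if one only wishes to beat a coin toss.

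**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $p\to\infty$, $p\le n^{1/3}$, $b_n\to0$ and*
$$b_n\ge p^{-(1/2-\varepsilon)p}.$$
*For large $n$ there are laws satisfying A1–A7, C2 and the bounds of C1 on the true nuisance functions, with $|\tau|\ge1/4$ and $S^{opt}=3/4$, such that the following holds. For any estimator with $\Delta_n=o_p(1/\log p)$, in probability,*
$$P_L\{d_{\widehat\eta}(L)\ne d^\circ(L)\}\to\tfrac12,\qquad S^*(t;d_{\widehat\eta})\to\tfrac12,$$
$$\max_\eta\widehat S(t;d_\eta)-\sup_\eta\widehat S(t;\tilde d_\eta)\to\tfrac14.$$
*The values of treating everyone and of treating no one also tend to $1/2$.*

Here $P_L$ refers to a new patient. In these laws the IV is randomized, $\delta=1/2$, and censoring is independent of everything else. The theorem covers the case $\widehat S=S^*$, so better estimation of the value cannot repair the failure.

**Corollary 1.** *Let $b_n=c_0n^{-\alpha}$ with $c_0,\alpha>0$, and fix $\varepsilon\in(0,2\alpha)$. Consider either estimator under A1–A7, C1 and C2, with $\rho_n=O_p(\sqrt{p/n})$.*

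1. *If $p\le(2\alpha-\varepsilon)\log n/\log\log n$, then $\operatorname{Reg}(\widehat\eta)=O_p(\sqrt{p/n})$ for every sequence of laws.*
2. *If $(2\alpha+\varepsilon)\log n/\log\log n\le p\le n^{1/3}$, then for some sequence of laws $\operatorname{Reg}(\widehat\eta)\to1/4$ in probability, while the unsmoothed maximizer has regret $O_p(\sqrt{p/n})$.*

For the bandwidth of Xia et al., the threshold is $(2/3)\log n/\log\log n$. The covariates in Theorem 2 are dependent. Independence does not restore a polynomial rate.

**Proposition 2.** *Let $b_n=c_0n^{-\alpha}$, $\varepsilon>0$ and $(2\alpha+\varepsilon)\log n/\log\log n\le p=o(\log n)$. There are laws satisfying A1–A7, C2 and the bounds of C1, with $L$ uniform on $\{0,1\}^p$, such that the following holds. If $\Delta_n=O_p(n^{-c})$ for some $c>0$, then with probability tending to one*
$$\operatorname{Reg}(\widehat\eta)\ge\frac{2^{-p}}{40p(p+1)}=n^{-o(1)}.$$

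Goldberg (2006) and De et al. (2014) similarly used large-weight halfspaces in few variables to exclude polynomial bounds in a different problem.

## 4 A linear regime that smaller weights cannot predict

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For all large $p$ there are a random vector $X\in\{0,1\}^p$ and a linear regime $d^\circ$, with $P\{d^\circ(X)=1\}=1/2$, such that*
$$\Big|E\Big[\{2d^\circ(X)-1\}K\Big(\frac{v^TX-\theta}{h}\Big)\Big]\Big|\le p^{-\varepsilon/70}+p^{-(1/2-\varepsilon)p}\,\frac{\|v\|_\infty}{h}$$
*for all $v\in\mathbb R^p$, $\theta\in\mathbb R$, $h>0$ and all $1$-Lipschitz distribution functions $K$.*

**Corollary 2.** *Under this law, every linear regime with integer slopes bounded by $p^{(1/2-2\varepsilon)p}$ agrees with $d^\circ$ with probability at most $1/2+2p^{-\varepsilon/70}$.*

To obtain the corollary, round the threshold up to an integer, take $h=1$, and let $K$ be the uniform distribution function on $[-1,0]$. Then $K(v^TX-\theta)$ equals the regime $d(X)$, and the probability of agreement is $1/2+E[(2d^\circ-1)d]$.

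The exponent $1/2$ is optimal by the bound of Muroga et al. (1961). The advantage $p^{-\varepsilon/70}$ cannot be made smaller than every power of $p$. Indeed, every halfspace is a majority of polynomially many halfspaces with polynomial weights (Goldmann et al., 1992), and under any law one of these has inverse polynomial advantage.

The construction has four ingredients.

1. A matrix of Alon and Vũ gives $k$ linear equations that force one coefficient to be about $k^{-k/2}$ times another. This alone is fragile, since violating one equation removes the constraint.
2. We add sums of equations and split them into binary digits. With only $o(k)$ new unknowns, any violation then shows in a fraction of order $\log^{-4}k$ of the equations.
3. We chain many copies and protect the chain by a second error-correcting code. This is possible because all copies enforce the same linear relation.
4. A patient's score is a random sum of residuals, plus or minus the smallest coefficient. That coefficient is either tiny or hidden by the residuals.

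The two levels of coding follow the idea of concatenation (Forney, 1966). Turning random combinations of equations into pairs of inequalities is a device from the hardness of learning halfspaces (Guruswami and Raghavendra, 2009; Feldman et al., 2009). The difficulty here is to keep every covariate binary while increasing their number by a factor of only $1+o(1)$.

## 5 Discussion

For arbitrary laws of $p$ binary covariates, the critical bandwidth factor is $p^{-(1/2+o(1))p}$. Scaling by the standard deviation does not change this, because a fraction $1/p$ of the patients can keep the standard deviation from being small.

These results do not contradict the fixed-dimensional theorem of Xia et al. (2022). They are asymptotic, our construction needs very large $p$, and we draw no conclusion about the five-covariate screening analysis. Two questions remain open. One is the best trade-off between the two exponents in Theorem 3. The other is whether the regret bound of Theorem 1 holds without C2.

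## Appendix A: Proof of Theorem 3

We use two published results.

**Alon and Vũ (1997).** The largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.

**Erdős (1945).** Let the $\zeta_i$ be independent fair bits, and suppose that at least $M$ of the real numbers $a_i$ satisfy $|a_i|\ge s>0$. Then $\sum a_i\zeta_i$ falls in any half-open interval of length $s$ with probability at most $M^{-1/2}$. Hence, for any closed interval $I$ of length $\lambda s$,
$$P\Big(\sum a_i\zeta_i\in I\Big)\le(\lambda+1)M^{-1/2}.\tag{1}$$

Below, "binary" means having entries in $\{0,1\}$, and $\mathbf e_i$ is a standard basis vector.

### A.1 Three lemmas

**Lemma 1.** *For all large $k$ there is a binary matrix $H_k$, with $k$ columns and $r=\lfloor k/\log^2k\rfloor$ rows, with the following property. For every $x\in\mathbb R^k$, at least $k/\log^4k$ coordinates of $(x,H_kx)$ have absolute value at least $\|x\|_\infty/k^2$.*

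*Proof.* Put $\nu=k/\log^4k$. Let $\mathcal N$ be the set of vectors in $k^{-2}\mathbb Z^k$ with sup norm one and fewer than $\nu$ nonzero entries. Then $|\mathcal N|\le\{k(2k^2+1)\}^\nu\le k^{4\nu}$.

Choose the entries of $H_k$ as independent fair bits, and fix $x'\in\mathcal N$. Each coordinate of $H_kx'$ has absolute value at least $1/2$ with probability at least $1/2$. To see this, condition on all bits in its row except one that multiplies an entry $\pm1$. By Hoeffding's inequality, fewer than $r/4$ coordinates are this large with probability at most $e^{-r/8}$. Since $k^{4\nu}e^{-r/8}<1$ for large $k$, some $H_k$ has at least $r/4$ such coordinates for every $x'\in\mathcal N$.

Now let $\|x\|_\infty=1$, and suppose that fewer than $\nu$ coordinates of $x$ reach $k^{-2}$ in absolute value. Rounding toward zero gives $x'\in\mathcal N$ with $\|H_kx-H_kx'\|_\infty\le1/k$. At least $r/4\ge\nu$ coordinates of $H_kx$ then have absolute value at least $1/2-1/k\ge k^{-2}$. ∎

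**Lemma 2.** *For all large $k$ there are a real $W$ with $|W|=k^{(1/2+o(1))k}$, a binary matrix $G$ with $k'=(1+o(1))k$ rows and at most $k'$ columns, and binary vectors $g,g'$, such that the residual*
$$e=Gv-ug-u'g'$$
*has the following properties.*

1. *If $u'=u/W$, then $e=0$ for some $v$.*
2. *For all real $v,u,u'$, at least $k/\log^4k$ coordinates of $e$ have absolute value at least $|u/W-u'|/(6k^4)$.*

*Proof.* Let $\beta=\lceil\log_2(k+1)\rceil$. On $\mathbb R^{3\beta}$ define
$$\psi(y)=\sum_{j=0}^{\beta-1}2^j(y_j-y_j'-y_j'').$$
The absolute values of its coefficients sum to at most $6k$. Its kernel is spanned by the binary vectors with supports
$$\{y_j,y_j'\},\qquad\{y_j,y_j''\},\qquad\{y_{j+1},y_j',y_j''\}.$$
Indeed, these lie in the kernel, and any linear form that vanishes on all of them is a multiple of $\psi$.

Put $k'=k+3\beta r=k+O(k/\log k)$, and consider the subspace
$$\mathcal C=\{(x,y^{(1)},\dots,y^{(r)}):\psi(y^{(i)})=(H_kx)_i\text{ for all }i\}\subset\mathbb R^{k'}.$$
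It has three properties.

(a) Every binary $x$ extends to a binary vector of $\mathcal C$, by writing each $(H_kx)_i\in\{0,\dots,k\}$ in base two.

(b) The subspace $\mathcal C_0$ on which $x=0$ has a binary basis, by the description of $\ker\psi$.

(c) Every vector of $\mathcal C$ has at least $k/\log^4k$ coordinates of absolute value at least $\|x\|_\infty/(6k^3)$. This follows from Lemma 1 and $\|y^{(i)}\|_\infty\ge|(H_kx)_i|/(6k)$.

Let $B$ be an extremal Alon–Vũ matrix of order $k-1$. Let $W=(B^{-1})_{i_0j_0}$ be an entry of largest absolute value. For $z\in\mathbb R^{k-1}$ put
$$x=(Bz-u'\mathbf e_{j_0},\ z_{i_0}-u)\in\mathbb R^k.$$
Then $u+x_k=z_{i_0}=Wu'+\sum_{j<k}(B^{-1})_{i_0j}x_j$, so
$$|u/W-u'|\le k\|x\|_\infty.\tag{2}$$

The vector $x$ is a combination of binary vectors with coefficients $z_1,\dots,z_{k-1},-u,-u'$. Extend each of these vectors by (a). Take the last two extensions as $g$ and $g'$. Let the columns of $G$ be the other $k-1$ extensions, together with a binary basis of $\mathcal C_0$. Then $e\in\mathcal C$, and its first $k$ coordinates form $x$, where $z$ consists of the first $k-1$ entries of $v$.

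Property 2 follows from (c) and (2). For property 1, take $z=u'B^{-1}\mathbf e_{j_0}$. This gives $x=0$, so $e\in\mathcal C_0$, and the remaining entries of $v$ can be chosen to cancel it. ∎

The last lemma lets binary covariates imitate an integer-valued one.

**Lemma 3.** *Let $1\le D\le q$ be integers. There are random vectors $X_y\in\{0,1\}^{2q}$, indexed by integers $|y|\le D$, whose coordinates sum to $q+y$ and which have the following property. For each $a\in\mathbb R^{2q}$ there are a number $\bar a$ with $|\bar a|\le\|a\|_\infty$ and a random variable $\Xi$, neither depending on $y$, such that*
$$\sup_\theta\big|P(a^TX_y\le\theta)-P(\bar ay+\Xi\le\theta)\big|\le c_2Dq^{-1/3},$$
*where $c_2$ is an absolute constant.*

*Proof.* We may assume that $q$ is large. Order the coordinates uniformly at random and pair consecutive ones. Call the first $2D$ coordinates special. Set the first $D+y$ of these to one and the other special coordinates to zero. In each remaining pair, put a single one at a position chosen by a fair coin. This defines $X_y$.

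Let $\bar a$ be a median of the entries of $a$, and put $a_i'=a_i-\bar a$. Then
$$a^TX_y=\bar ay+\Xi+\mathcal E_y.$$
Here $\mathcal E_y$ is the contribution of the special coordinates to $a'^TX_y$, and $\Xi$ is $\bar aq$ plus the contribution of the others.

Mark $M=\lfloor q^{2/3}\rfloor$ coordinates with the largest values of $|a_i'|$, and let $s$ be the least marked value. Except with probability $DM/q$, no special coordinate is marked, and then $|\mathcal E_y|\le2Ds$. This proves the lemma if $s=0$.

Suppose $s>0$. By symmetry, assume that $M'\ge M/2$ marked coordinates have $a_i'>0$. Let $q_-\ge q$ be the number of coordinates with $a_i'\le0$. Each of the $M'$ coordinates is paired with one of these with probability $q_-/(2q-1)\ge1/2$. For two of them, the joint probability is $q_-(q_--1)/\{(2q-1)(2q-3)\}$, so the covariance is at most $2/(2q-3)$. The number of such pairs therefore has variance at most $3M'$. By Chebyshev's inequality, it is at least $M'/4$ except with probability $48/M'$.

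Condition on an ordering outside the two exceptional events. Then at least $M/8$ of the coins change $\Xi$ by at least $s$. The two events in the lemma can differ only if $|\bar ay+\Xi-\theta|\le2Ds$. By (1), the total error is at most
$$\frac{DM}{q}+\frac{96}{M}+(4D+1)\sqrt{8/M}=O(Dq^{-1/3}).\qquad∎$$

### A.2 The construction

Set
$$m=\lfloor p^{\varepsilon/20}\rfloor,\qquad k=\lfloor(1-\varepsilon/2)p/m\rfloor,\qquad J=\lceil\log_2(36k^4m^2)\rceil,\qquad q=m^9.$$
Take $W,G,g,g'$ from Lemma 2. Let $\ell_1,\dots,\ell_{m'}$ be the coordinates of the map $x\mapsto(x,H_mx)$. These are linear forms with binary coefficients, and $m'=(1+o(1))m$.

Introduce real unknowns $u_0,\dots,u_{m+J}$ and vector unknowns $v_1,\dots,v_{m'}$. Define
$$r_j=u_{j-1}/W-u_j\quad(1\le j\le m),\qquad r_j'=u_{m+j-1}-2u_{m+j}\quad(1\le j\le J),$$
$$e_i=Gv_i-\ell_i(u_0,\dots,u_{m-1})g-\ell_i(u_1,\dots,u_m)g'\quad(1\le i\le m').$$

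Choose, independently and uniformly, indices $I_i\in\{1,\dots,k'\}$, bits $\zeta_i\in\{0,1\}$, integers $\xi_j\in\{1,\dots,m\}$ and a sign $\sigma\in\{-1,1\}$. Put
$$\mathcal L=\sum_{i=1}^{m'}\zeta_i(e_i)_{I_i}+\sum_{j=1}^J\xi_jr_j'+\sigma u_{m+J}.\tag{3}$$
This is a random linear form in the unknowns, so we can write
$$\mathcal L=\sum_iv_i^TX^{(i)}+\sum_ju_jV_j.$$
Each $X^{(i)}$ is $\zeta_i$ times a row of $G$, and hence is binary. Each $V_j$ is an integer with $|V_j|\le2m'+3m+1\le8m$.

Given these variables, encode the $V_j$ independently by Lemma 3 with $D=8m$. Let $X$ consist of these encodings and the $X^{(i)}$. Its length is at most
$$m'k'+2q(m+J+1)=(1-\varepsilon/2+o(1))p.$$
Pad it with zeros to length $p$.

Choose $u_{m+J}=1$, and choose the other $u_j$ so that all $r_j$ and $r_j'$ vanish. By Lemma 2, the $v_i$ can be chosen so that all $e_i$ vanish. Then $\mathcal L=\sigma$. Give weight $u_j$ to each coordinate in the encoding of $V_j$, and use the intercept $-q\sum_ju_j$. The resulting affine function of $X$ equals $\sigma$. It defines a linear regime with $2d^\circ(X)-1=\sigma$.

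### A.3 The correlation bound

We first show that, for all values of the unknowns and all $\theta,h,K$,
$$\big|E[\sigma K\{(\mathcal L-\theta)/h\}]\big|\le2m^{-1/3}+3|W|^{-m}|u_0|/h.\tag{4}$$

Put $s=|u_{m+J}|$ and $\mathcal L_0=\mathcal L-\sigma u_{m+J}$. Since $\mathcal L_0$ is independent of $\sigma$, the left side of (4) equals
$$\tfrac12E\big[K\{(\mathcal L_0+s-\theta)/h\}-K\{(\mathcal L_0-s-\theta)/h\}\big].$$
This is at most $s/h$. Viewing $K$ as the distribution function of an independent variable shows that it is also at most $Q/2$, where $Q=\sup_yP(|\mathcal L_0-y|\le s)$. We may assume $s>0$.

Solving the two recursions gives
$$u_m=W^{-m}u_0-\sum_{j=1}^mW^{j-m}r_j,\qquad u_{m+J}=2^{-J}u_m-\sum_{j=1}^J2^{j-J-1}r_j'.$$
Since $|W|\ge2$,
$$s\le|W|^{-m}|u_0|+\|r'\|_\infty+2^{1-J}\|r\|_\infty.$$
One of the three terms is at least $s/3$.

*First term.* The bound $s/h$ gives (4).

*Second term.* Some $|r_j'|\ge s/3$. Given all other variables, at most seven values of $\xi_j$ put $\mathcal L_0$ in a given interval of length $2s$. Thus $Q\le7/m$, which gives (4).

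*Third term.* Here $\|r\|_\infty\ge2^Js/6\ge6k^4m^2s$. By Lemma 1, at least $m/\log^4m$ indices $i$ satisfy $|\ell_i(r)|\ge6k^4s$. In block $i$, the quantity $u/W-u'$ of Lemma 2 is exactly $\ell_i(r)$. For each such $i$, therefore,
$$P\{|(e_i)_{I_i}|\ge s\}\ge1/(2\log^4k).$$
The number of $i$ with $|(e_i)_{I_i}|\ge s$ is a sum of independent indicators. Its mean is at least $m/(2\log^8p)\ge2m^{2/3}$. By Chebyshev's inequality, it is below $m^{2/3}$ with probability at most $2m^{-2/3}$. Applying (1) to the $\zeta_i$ gives
$$Q\le2m^{-2/3}+3m^{-1/3}\le4m^{-1/3}.$$
This completes the proof of (4).

Now take any $v\in\mathbb R^p$. Let $v_i$ be its part on $X^{(i)}$, and let $a_j$ be its part on the encoding of $V_j$. Condition on the variables in (3). Using Lemma 3, replace the contributions of the encodings one at a time by $\bar a_jV_j+\Xi_j$, with the $\Xi_j$ independent of each other and of everything else. Because $K$ is a distribution function, each replacement changes its conditional expectation by at most $8c_2mq^{-1/3}$. The total change is $O(1/m)$.

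After the replacements, the score is $\mathcal L+\sum_j\Xi_j$ with $u_j=\bar a_j$. Conditioning on the $\Xi_j$ only shifts $\theta$. Hence (4) yields
$$\big|E[\sigma K\{(v^TX-\theta)/h\}]\big|\le2m^{-1/3}+O(1/m)+3|W|^{-m}\|v\|_\infty/h.$$
For large $p$, the first two terms sum to at most $p^{-\varepsilon/70}$. Finally,
$$m\log|W|=(1/2+o(1))(1-\varepsilon/2)(1-\varepsilon/20)\,p\log p,$$
so $3|W|^{-m}\le p^{-(1/2-\varepsilon)p}$ for large $p$. ∎

## Appendix B: Proofs of the regret bounds

Wherever $d_\eta$ differs from a $\{0,1\}$-valued regime $d$, the smoothed regime differs from $d$ by at least $1/2$. Thus
$$|d_\eta-d|\le2|\tilde d_\eta-d|.\tag{5}$$

**Proof of Theorem 1.** We recall the classical weight bound. For $d\in\mathcal D$, the polyhedron
$$\{\eta:(2d(l)-1)\tilde l^T\eta\ge1\text{ for all }l\in\{0,1\}^p\}$$
is nonempty and contains no line, so it has a vertex. By Cramer's rule and Hadamard's inequality, this vertex satisfies $|\eta_j|\le(p+1)^{(p+1)/2}$. Its score has range, and hence sample standard deviation, at most $(p+1)^{(p+3)/2}$. Therefore $|\tilde d_\eta-d|\le e_n$ everywhere.

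Since smoothed regimes lie in $\operatorname{conv}\mathcal D$, we get
$$S^{opt}-e_n\le\sup_\eta S^*(t;\tilde d_\eta)\le S^{opt}.$$
This proves the first claim and gives $S^{opt}-S^*(t;\tilde d_{\widehat\eta})\le2\Delta_n+e_n+1/n$. Under C2, every regime satisfies $S^{opt}-S^*(t;d)=E(|\tau|\,|d-d^\circ|)$. The second claim now follows from (5). ∎

**A family of IV laws.** Take any covariate law and any function $\tau$ with $|\tau|\le3/4$. Let $Z$ be a fair bit, $U$ a fair sign and $C$ exponential with mean $t$, independent of each other and of $L$. Given these, generate $A$, $T^*(0)$ and $T^*(1)$ independently, with exponential survival times and
$$\pi(1\mid Z,L,U)=\frac14+\frac Z2+\frac U8,\qquad P\{T^*(a)>t\mid L,U\}=\frac12+\frac{(2a-1)\tau(L)}2+\frac U{16}.$$
Then A1–A7 hold with $\delta=1/2$. The true nuisance functions satisfy C1 with $t'=2t$ and an absolute constant. Moreover,
$$S^*(t;d)=\tfrac12+E[\tau(L)\{d(L)-\tfrac12\}].\tag{6}$$

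**Proof of Theorem 2.** Apply Theorem 3 in dimension $p-1$, with $\varepsilon/2$, to obtain $X$ and $d^\circ$. Let $X'$ equal $X$ with probability $1-1/p$, and otherwise be uniform on $\{0,\mathbf e_1,\dots,\mathbf e_{p-1}\}$. Put $L=(X',L_p)$, where $L_p$ is an independent fair bit. Use the IV law above with
$$\sigma=2d^\circ(X')-1,\qquad\kappa=1/\log p,\qquad\tau(L)=\tfrac12\{\sigma+\kappa(2L_p-1)\}.$$
For large $p$ we have $1/4\le|\tau|\le3/4$, and $\tau$ has the sign of $\sigma$. Hence C2 holds. Equation (6) becomes
$$S^*(t;d)=\tfrac12+\tfrac12E[\sigma(d-\tfrac12)]+\tfrac\kappa2\big(\tfrac12-E|d-L_p|\big).\tag{7}$$
In particular $S^{opt}=3/4$, and both constant regimes have value $1/2+O(1/p)$.

Each of the points $0,\mathbf e_1,\dots,\mathbf e_{p-1}$ of $\{0,1\}^p$ has probability at least $1/(2p^2)$. By Chernoff's bound, all have sample frequency at least $1/(4p^2)$, except with probability $pe^{-n/(16p^2)}\to0$. We work on this event. Writing the sample variance as a sum over pairs of observations gives
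$$\operatorname{sd}(\tilde L^T\eta)\ge\frac{\max_{1\le j<p}|\eta_j|}{4p^2}\qquad\text{for all }\eta.$$

Condition on $L_p$ and apply Theorem 3 with $K=\Phi$. Uniformly in $\eta$,
$$\big|E[\sigma(\tilde d_\eta-\tfrac12)]\big|\le\gamma_p:=\frac1p+(p-1)^{-\varepsilon/140}+\frac{4p^2(p-1)^{-(1-\varepsilon)(p-1)/2}}{b_n}.$$
This also holds when the standard deviation is zero, since the regime then depends only on $L_p$. The lower bound on $b_n$ gives $\gamma_p=o(\kappa)$. By (7), all smoothed regimes have value $1/2+o(1)$, uniformly. This proves the claim about the two maximized criteria.

The smoothed regime with score $L_p-1/2$ differs from $L_p$ by at most $\Phi\{-1/(2b_n)\}$. Comparing $\widehat\eta$ with this regime in (7) yields
$$E|\tilde d_{\widehat\eta}-L_p|\le\Phi\{-1/(2b_n)\}+\frac2\kappa\Big(\gamma_p+2\Delta_n+\frac1n\Big)=o_p(1).$$
By (5), $d_{\widehat\eta}(L)=L_p$ outside a set of probability $o_p(1)$. The regime $L_p$ is independent of $\sigma$. It has misclassification rate $1/2$ and value $1/2+\kappa/4$, which proves the remaining claims. ∎

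**Proof of Corollary 1.** In case 1, $b_n(p+1)^{(p+3)/2}\le n^{-\varepsilon/2+o(1)}$, so $e_n=o(1/n)$. Apply Theorem 1 and Proposition 1.

In case 2, $p\log p\ge(2\alpha+\varepsilon-o(1))\log n$. Thus $b_n\ge p^{-(1/2-\varepsilon')p}$ for some fixed $\varepsilon'>0$ and all large $n$. Apply Theorem 2 and Proposition 1. ∎

**Proof of Proposition 2.** Let $x_1,\dots,x_p$ be the rows of an extremal Alon–Vũ matrix $B$ of order $p$, and let $x_0=0$. Let $W=(B^{-1})_{i_0j_0}$ be an entry of largest absolute value. The assumption on $p$ gives $b_n|W|\to\infty$.

Put $\lambda_j=(B^{-1})_{i_0j}/W$ for $j\ge1$, and $\lambda_0=-\sum_{j\ge1}\lambda_j$. Then $\lambda_{j_0}=1$, $\sum|\lambda_j|\le2p$, and
$$\sum_{j=0}^p\lambda_j\tilde x_j^T\eta=\eta_{i_0}/W.\tag{8}$$
Let $\lambda_j'=\lambda_j+\operatorname{sgn}(\lambda_j)/\{10(p+1)\}$. Use the IV law with $\tau(x_j)=\lambda_j'/(4p)$ and $\tau=0$ elsewhere. The $x_j$ are affinely independent, so C2 holds. By (6),
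$$S^*(t;d)=\frac12+\frac{2^{-p}}{4p}\,\mathcal G(d),\qquad\mathcal G(d)=\sum_j\lambda_j'\{d(x_j)-\tfrac12\}.$$

Since $p=o(\log n)$, with probability tending to one every vertex has sample frequency at least $2^{-p-1}$. Then $\operatorname{sd}(\tilde L^T\eta)^2\ge\sum_{j\ge1}\eta_j^2/8$ for all $\eta$.

If $d_\eta$ is optimal, it is nonconstant and every term in (8) is nonnegative. Using $|\Phi(z)-1/2|\le|z|$, we obtain
$$\mathcal G(\tilde d_\eta)\le\frac{\sqrt8}{b_n|W|}+\frac1{20}=\frac1{20}+o(1).$$
On the other hand, the affine score $1/2-\|l-x_{j_0}\|_1$ treats only $x_{j_0}$ and has standard deviation at most $p$. Its smoothed regime has $\mathcal G\ge19/20-o(1)$.

Since $\Delta_n+1/n=o_p(2^{-p}/p)$, the regime $d_{\widehat\eta}$ is not optimal with probability tending to one. It then errs at some $x_j$ with $\lambda_j\ne0$, at a cost of at least $2^{-p}/\{40p(p+1)\}$. ∎

## Appendix C: Proof of Proposition 1

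*Means.* Use the true nuisance functions. By A2, A4, A5 and A7, for any Borel set $I$,
$$E[\omega_aI\{T\in I\}\mid L]=\frac{2a-1}{\delta(L)}E\big[\{\pi(a\mid1,L,U)-\pi(a\mid0,L,U)\}P\{T^*(a)\in I\mid L,U\}\,\big|\,L\big]=P\{T^*(a)\in I\mid L\}.$$
Assumption A1 justifies the censoring weights and gives $E\{\mathcal J(s)\mid Z,L,A=a\}=0$. Direct calculation gives $E(\Gamma_a[g]\mid L)=0$. Thus $\widehat R(s;d)$ and $\widehat F(s;d)$ have means $S^*(s;d)$ and $1-S^*(s;d)$. Also,
$$S_a(t\mid L)\ge\max_z\pi(a\mid z,L)S_T(t\mid z,L,a)\ge c_1^2.$$

*Fitted nuisance functions.* For functions with uniformly bounded supremum and variation, integration by parts shows that $(u,v)\mapsto\int_0^\cdot u\,dv$ is Lipschitz in the sup norm. The same is true of sums and products, and of reciprocals and logarithms of functions bounded away from zero. All these operations preserve bounded variation. By C1, the true and fitted $F_a,R_a$ therefore have uniformly bounded supremum and variation on $[0,t]$, and differ by $O(\rho_n)$.

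*Sampling error.* With the true nuisance functions, each of these processes is a difference of two bounded, nonnegative, nondecreasing processes. The subgraphs of a nondecreasing process are nested as $s$ varies. Their intersections with halfspaces in $L$ form a class of VC dimension $O(p)$. The maximal inequality for bounded VC-subgraph classes bounds the expected uniform error of the sample means by $O(\sqrt{p/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The bound extends to $\operatorname{conv}\mathcal D$ by linearity. Hence $\widehat F$ and $\widehat R$ have uniform error $\epsilon_n=O_p(\sqrt{p/n}+\rho_n)$.

*Product integration.* Suppose $\epsilon_n\le c_1^2/2$, which holds with probability tending to one. Then $\widehat\Lambda=\int d\widehat F/\widehat R$ has uniformly bounded variation and is within $O(\epsilon_n)$ of $\Lambda=-\log S^*(\cdot;d)$. Its product integral $\widehat S$ also has uniformly bounded variation. The Duhamel equation (Gill and Johansen, 1990) reads
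$$\frac{\widehat S(t;d)}{S^*(t;d)}-1=-\int_0^t\frac{\widehat S(s^-;d)}{S^*(s;d)}\,d(\widehat\Lambda-\Lambda)(s).$$
A final integration by parts bounds the right side by $O(\epsilon_n)$, uniformly in $d$. ∎
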